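# Separation Undoes Oversmoothing: Minimax Estimation by One Step of Adaptive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The propagation-separation procedure of Polzehl and Spokoiny (2006) starts from very small neighborhoods, so that edges are not blurred before the adaptive weights can protect them. We ask what happens if it starts from neighborhoods that are far too large, and show that a single step removes the blur. For a random design in $\mathbb R^d$ and observations from an exponential family, we prove a nonasymptotic "oracle" inequality which compares this step with the best local approximation by a monotone ridge function. For piecewise Lipschitz functions with $C^2$ edges it yields the mean squared error $n^{-2/(d+2)}$, which is the minimax rate for functions without edges. This holds in every dimension, with a fixed critical value, without a logarithmic factor, and uniformly in the height and sharpness of the edges. Weights and estimates use the same sample. We also show that the "memory" step of the original procedure forces a risk of order at least $n^{-1/d}$, up to a logarithm, for every initial bandwidth. For $d\ge3$ this is worse by a power of $n$.

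*Keywords:* adaptive weights, local likelihood, separation, edge recovery, oracle inequality, minimax rate

*AMS Subject Classification:* 62G08, Secondary: 62G05, 62G20, 62H35

## 1 Introduction

Kernel smoothing blurs edges. A local average with bandwidth $h$ has mean squared error of order $h^2+(nh^d)^{-1}$ for a Lipschitz function on $\mathbb R^d$. A jump is turned into a ramp of width $h$, and the error grows to $h+(nh^d)^{-1}$. The minimax theory for functions with jumps is developed in the book by Korostelev and Tsybakov (1993).

The *propagation-separation* (PS) procedure of Polzehl and Spokoiny (2006), referred to as PS2006, is designed to avoid this effect. It extends the adaptive weights smoothing of Polzehl and Spokoiny (2000). The neighborhood of each design point grows step by step, and another point enters it only if the current estimates at the two points agree. The first neighborhoods contain a single observation, so that nothing is blurred at the outset. The "oracle" result of PS2006 guarantees the accuracy of the best ball around each point, as does the method of Lepski, Mammen and Spokoiny (1997). The "separation" result concerns two points at which the function is already well estimated. Becker and Mathé (2013) study the procedure without its "memory" step, for jumps that are large enough to be separated at every iteration. None of these results addresses a point whose estimate has already been spoiled by an edge.

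This paper asks whether separation can repair such an estimate. We start the procedure from the bandwidth which would be optimal if there were no edges, and make one step. For functions with smooth edges, the resulting estimate satisfies the risk bound $h^2+(nh^d)^{-1}$ of the edge-free case.

The idea is that smoothing destroys the values of the function near an edge but hardly moves its level sets. Put $m=nh^d$ and $\delta\asymp m^{-1/2}$. Inside the ramp, the points whose initial estimates agree up to $\delta$ form a slab of thickness $h\delta$ parallel to the edge. Most of these slabs lie on one side of the edge. The step averages the *observations* over the slab, so it returns the correct level with variance $(m\delta)^{-1}\asymp\delta$. The ramp has volume $h$ and therefore contributes only $h\delta\le h^2+\delta^2$ to the risk.

We turn this heuristic into an oracle inequality for arbitrary functions. It gives the exact minimax rate on classes which allow crossing edges, edges of vanishing height and edges with any monotone profile. The assumption of PS2006 that the weights are independent of the data is not needed. We then prove that the memory step prevents this repair, and that it makes the original procedure rate suboptimal on these classes for $d\ge3$.

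In the Gaussian case the estimate belongs to a known family of filters. It is a Yaroslavsky filter guided by a smoothed image, or a nonlocal means filter comparing patch averages, see Mahmoudi and Sapiro (2005) and Arias-Castro, Salmon and Willett (2012). The closest earlier result is Theorem 2 of Salmon, Willett and Arias-Castro (2012). It counts the whole ramp as lost, so that the initial bandwidth enters the risk bound to the first power and has to be taken very small. Maleki, Narayan and Baraniuk (2012) obtain the rate $n^{-1/2}$, up to a logarithm, for nonlocal means in the plane. At a fixed noise level none of these bounds is below $n^{-1/d}$, and neither is the risk of the "bandwidth oracle" in Arias-Castro et al. (2012, Theorem 4.3). Point samples on a regular grid do not allow a better rate, but a random design does. Established ways to exploit smooth edges involve a search over shapes, directions or networks, see Korostelev and Tsybakov (1993), Donoho (1999), Maleki, Narayan and Baraniuk (2013) and Imaizumi and Fukumizu (2022). We show that for piecewise Lipschitz functions two passes of local averaging with radial kernels suffice.

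Section 2 introduces the model and states a moment bound for data-driven weights. Section 3 recalls the PS procedure and defines the one step estimate. Section 4 contains the oracle inequality, the rate of estimation, a data-driven choice of the bandwidth and the lower bound for the memory step. The moment bound is proved in Section 5.

## 2 Local likelihood estimation

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$. The $X_i$ have density $f$ on $\mathcal X=[0,1]^d$. Given $X_i$, the response $Y_i$ has distribution $P_{\theta_i}$ with $\theta_i=\theta(X_i)$, where $\theta:\mathcal X\to\Theta$ is an unknown measurable function.

**(A1)** $(P_\theta)$ is a one-parameter natural exponential family parametrized by its mean, and $\Theta$ is a nondegenerate compact interval in the interior of the range of means.

**(A2)** The density $f$ is bounded away from zero and Lipschitz with constant $L_f$.

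Condition A1 covers the Gaussian, Bernoulli, exponential and Poisson models. Given the design, the errors $\varepsilon_i=Y_i-\theta_i$ are independent and centered, with uniformly bounded moments of every order. The Kullback-Leibler divergence $\mathcal K(u,v)$ equals $(u-v)^2$ times a smooth positive function. Hence

$$c|u-v|\le\mathcal K^{1/2}(u,v)\le C|u-v|,\qquad \mathcal K^{1/2}\text{ is Lipschitz on }\Theta^2. \tag{2.1}$$

Here and below $c$ and $C$ are positive constants which may change from line to line. Unless stated otherwise, they depend only on $d$, the family, $\Theta$, the bounds in A2, and the kernels and the factor $a$ of Section 3. We write $B(x,r)$ for the closed ball of radius $r$ around $x$.

For weights $w_j\ge0$, the maximizer of the weighted log-likelihood over $\Theta$ is

$$\Pi\Big(\sum_j w_jY_j\Big/\sum_j w_j\Big),$$

where $\Pi$ is the projection onto $\Theta$. We call it the local MLE. The projection is also used by Becker and Mathé (2013).

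### 2.1 A moment bound for data-driven weights

Adaptive weights depend on the errors which they multiply. The next result bounds the effect of this dependence.

We call a function $U:\mathbb R^n\to[0,\infty)$ *moderate* if, for some constants $C$ and $q$,

$$U(\varepsilon')\le C(1+|\varepsilon_l'-\varepsilon_l|)^q\,U(\varepsilon)$$

whenever $\varepsilon$ and $\varepsilon'$ differ in only one coordinate $l$. Any sum of moderate functions with common constants is moderate with the same constants. The product of two moderate functions is moderate, and so is a real power of a positive one. The function $1+|\varepsilon_j|$ is moderate.

**Theorem 2.1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, with uniformly bounded moments of every order. For every moderate $U$, every $j$ and every $p\ge0$,*

$$\mathbf E(1+|\varepsilon_j|)^pU\le C\,\mathbf EU. \tag{2.2}$$

*Let $W_1,\dots,W_n$ be bounded measurable functions of $\varepsilon$ which are Lipschitz along every coordinate line. Suppose that $|\partial_lW_j|\le D_j$ almost everywhere on each such line, where the $D_j$ are moderate with common constants. Then*

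$$\mathbf E\Big(\sum_jW_j\varepsilon_j\Big)^2\le C\,\mathbf E\Big\{\sum_jW_j^2+\Big(\sum_jD_j\Big)^2\Big\}. \tag{2.3}$$

*The constants depend only on the moment bounds, on $p$ and on the constants of moderateness.*

The proof is given in Section 5.

## 3 Separation from an oversmoothed start

### 3.1 The PS procedure

Fix $a>1$ and an initial bandwidth $h$. Put $h^{(k)}=a^kh$ and

$$\overline w_{ij}^{(k)}=K_{\rm loc}\big(|X_i-X_j|^2/|h^{(k)}|^2\big),\qquad \overline N_i^{(k)}=\sum_j\overline w_{ij}^{(k)}.$$

The initial estimate $\widehat\theta_i^{(0)}$ is the local MLE with weights $\overline w_{ij}^{(0)}$, and $N_i^{(0)}=\overline N_i^{(0)}$. Step $k\ge1$ computes the adaptive weights

$$w_{ij}^{(k)}=\overline w_{ij}^{(k)}\,K_{\rm st}\big(N_i^{(k-1)}\mathcal K(\widehat\theta_i^{(k-1)},\widehat\theta_j^{(k-1)})/\lambda\big),$$

their sum $\widetilde N_i^{(k)}$ and the corresponding local MLE $\widetilde\theta_i^{(k)}$. The memory step then sets

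$$\widehat\theta_i^{(k)}=\eta_i\widetilde\theta_i^{(k)}+(1-\eta_i)\widehat\theta_i^{(k-1)},\qquad N_i^{(k)}=\eta_i\widetilde N_i^{(k)}+(1-\eta_i)N_i^{(k-1)},$$

$$\eta_i=(1-\eta_0)K_{\rm me}\big(\overline N_i^{(k)}\mathcal K(\widetilde\theta_i^{(k)},\widehat\theta_i^{(k-1)})/\tau\big). \tag{3.1}$$

Here $\eta_0\in[0,1)$, and $K_{\rm me}$ takes values in $[0,1]$ and vanishes on $(1,\infty)$. The iteration stops before the bandwidth exceeds a fixed number $h^*$. The final estimate is denoted by $\widehat\theta_i$.

### 3.2 The one step estimate

We study $\widetilde\theta_i=\widetilde\theta_i^{(1)}$, the result of the first step before the memory step is applied. To shorten the notation, write

$$u_i=\widehat\theta_i^{(0)},\qquad M_i=N_i^{(0)},\qquad w_{ij}=w_{ij}^{(1)},\qquad N_i=\sum_jw_{ij},\qquad W_{ij}=w_{ij}/N_i.$$

Then $\widetilde\theta_i=\Pi\big(\sum_jW_{ij}Y_j\big)$.

To estimate $\theta$ at an arbitrary point $y\in\mathcal X$, fix any $\theta_\circ\in\Theta$, add the pair $(y,\theta_\circ)$ to the sample and compute the estimate at the added point. This defines a function $\widetilde\theta(y)$.

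### 3.3 Choice of parameters

**(A3)** The kernels $K_{\rm loc}$ and $K_{\rm st}$ are nonnegative, nonincreasing and equal to one at zero. The kernel $K_{\rm loc}$ is positive on $[0,1)$ and vanishes on $(1,\infty)$. The function $\varphi(s)=K_{\rm st}^{1/2}(s^2)$ is Lipschitz, and $\varphi(s)+|\varphi'(s)|\le C(1+s)^{-2}$ almost everywhere.

Examples are $K_{\rm loc}(u)=(1-u)_+$ with $K_{\rm st}(u)=e^{-u}$ or $(1-u)_+^2$. The first pair is the default of PS2006 without its hard cut-off at $u=5$.

The critical value $\lambda$ need not grow with $n$. We assume $\lambda\ge1$, since a smaller fixed value amounts to a rescaling of $K_{\rm st}$. Throughout,

$$m=nh^d,\qquad \delta=\sqrt{\lambda/m}.$$

The bandwidth $h$ is discussed in Sections 4.3 and 4.4.

## 4 Some properties of the one step estimate

We first show that a blurred monotone profile still tells which points have similar values. This leads to the oracle result and to the rate of estimation. Finally we turn to the memory step.

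### 4.1 Separation inside a blurred edge

Let $\pi$ be the one-dimensional marginal of the probability density on $\mathbb R^d$ proportional to $K_{\rm loc}(|z|^2)$. By A3, $\pi\ge c$ on $[-1/2,1/2]$. For a bounded nondecreasing function $g$ on $\mathbb R$, put

$$\Delta=\sup g-\inf g,\qquad G(t)=\int\pi(s)\,g(t+hs)\,ds. \tag{4.1}$$

For a unit vector $e$, kernel smoothing transforms the ridge function $g(\langle e,y\rangle)$ into $G(\langle e,y\rangle)$.

**Proposition 4.1.** *For every $\gamma>0$ there is a function $b\ge0$ with $\int b^2\le Ch\gamma\Delta$ such that*

$$|g(t)-g(t')|\le b(t)\big(1+|G(t)-G(t')|/\gamma\big)\qquad\text{whenever }|t-t'|\le ah.$$

*Proof.* For $z\in(\inf g,\sup g)$ let $p(z)=\inf\{t:g(t)>z\}$. Take $t<t'\le t+ah$ and $z\in(g(t),g(t'))$. Then $p(z)\in[t,t']$, and

$$g(t+hs)\le z<g(t'+hs)\qquad\text{for }\ \frac{p(z)-t'}h<s<\frac{p(z)-t}h.$$

This interval of values of $s$ has length $(t'-t)/h\le a$, and its closure contains zero. Its $\pi$-mass is therefore at least $c(t'-t)/h$. Integration over $z$ gives

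$$|t-t'|\,|g(t)-g(t')|\le C_1h\,|G(t)-G(t')|,\qquad |t-t'|\le ah. \tag{4.2}$$

For $A>0$ define

$$\beta_A(t)=2\int_{\inf g}^{\sup g}|z-g(t)|\;\mathbf 1\big\{|z-g(t)|\,|p(z)-t|\le A\big\}\,dz.$$

If $|t-t'|\,|g(t)-g(t')|\le A$, the indicator equals one for all $z$ strictly between $g(t)$ and $g(t')$. In this case $\beta_A(t)\ge|g(t)-g(t')|^2$.

Next fix $z$. On either side of $p(z)$, the function $|z-g(t)|$ is nondecreasing in $|t-p(z)|$. If the indicator equals one at $t$, it therefore equals one between $t$ and $p(z)$, and the integral of $|z-g|$ over this interval is at most $A$. Thus each side contributes at most $A$, and Fubini's theorem gives $\int\beta_A\le4A\Delta$.

Now put $A_l=2^lC_1h\gamma$ and $b^2=\sum_{l\ge0}4^{1-l}\beta_{A_l}$. Then $\int b^2\le Ch\gamma\Delta$. Given $t$ and $t'$, let $l\ge0$ be the smallest integer with $|G(t)-G(t')|\le2^l\gamma$. By (4.2),

$$|g(t)-g(t')|^2\le\beta_{A_l}(t)\le4^{l-1}b^2(t),$$

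and $2^{l-1}\le1+|G(t)-G(t')|/\gamma$. □

### 4.2 The "oracle" result

Fix $x\in\mathcal X$ and let $B_x=B(x,(a+2)h)$. We call $\rho(y)=g(\langle e,y\rangle)$ *admissible at $x$* if $e$ is a unit vector and $g:\mathbb R\to\Theta$ is nondecreasing. If $B_x\not\subset\mathcal X$, we require in addition that $g$ is constant. The approximation of $\theta$ by $\rho$ is described by the height $\Delta$ from (4.1) and by the errors

$$r_p=\Big(h^{-d}\int_{B_x\cap\mathcal X}|\theta-\rho|^p\Big)^{1/p},\qquad p=1,2.$$

Projecting a real-valued profile onto $\Theta$ increases none of these three numbers.

**Theorem 4.2.** *Let A1 through A3 hold, and let $n\ge2$, $\lambda\ge1$, $h\le1$ and $m\ge C_0\log n$ for a sufficiently large constant $C_0$. For every $\theta$, every $x\in\mathcal X$ and every $\rho$ admissible at $x$,*

$$\frac1m\,\mathbf E\sum_{i:\,|X_i-x|\le h}(\widetilde\theta_i-\theta_i)^2\le C\Big\{r_2^2+\frac1m+\Delta\big(r_1+L_fh\Delta+\delta\big)\Big\}. \tag{4.3}$$

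*The same bound holds for $h^{-d}\,\mathbf E\int_{B(x,h)\cap\mathcal X}(\widetilde\theta-\theta)^2$.*

**Remark 4.1.** A constant $\rho$ gives the usual bias-variance bound. At a flat edge of height $\Delta$, the squared bias of the initial estimate is of order $\Delta^2$. For a uniform design, (4.3) replaces it by $\Delta\delta$. The estimate uses neither $e$ nor $g$.

*Proof.* Let $\mathcal D$ be the event that, for every $y\in\mathcal X$, the ball $B(y,h/2)$ contains at least $cm$ design points and $B_y$ contains at most $Cm$. Split $\mathcal X$ into $O(h^{-d})$ equal cubes of diameter between $h/4$ and $h/2$, and apply the Chernoff bound to each of them. This gives $\mathbf P(\mathcal D^c)\le Cne^{-cm}\le C/n$. As $\Theta$ is bounded, $\mathcal D^c$ contributes at most $C/m$ to (4.3). On $\mathcal D$ we have $cm\le M_i\le Cm$.

Define

$$I=\{i:|X_i-x|\le h\},\qquad J=\{j:|X_j-x|\le(a+1)h\},$$

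$$t_j=\langle e,X_j\rangle,\qquad \zeta=\max_{j\in J}|u_j-G(t_j)|,\qquad \gamma=r_1+L_fh\Delta+\delta,$$

$$s_{ij}=|u_i-u_j|/\delta,\qquad \omega_{ij}=\mathbf 1\{|X_i-X_j|\le ah\}\,(1+s_{ij})^{-2}.$$

If $i\in I$ and $\omega_{ij}>0$, then $j\in J$. By (2.1), on $\mathcal D$,

$$c\,s_{ij}\le\big(M_i\mathcal K(u_i,u_j)/\lambda\big)^{1/2}\le C\,s_{ij},\qquad\text{hence}\qquad w_{ij}\le C\omega_{ij}^2. \tag{4.4}$$

We need three lemmas. The first compares the initial estimate with the blurred ridge function.

**Lemma 4.3.** *For every $j$, $\ \mathbf E(\zeta^2\mathbf 1_{\mathcal D}\mid X_j)\le C\gamma^2$.*

*Proof.* For $y\in B(x,(a+1)h)\cap\mathcal X$ put $K_y(z)=K_{\rm loc}(|z-y|^2/h^2)$, $G_y=G(\langle e,y\rangle)$ and

$$T(y)=\sum_lK_y(X_l)(Y_l-G_y).$$

Since $G_y\in\Theta$, we have $\zeta\le Cm^{-1}\sup_y|T(y)|$ on $\mathcal D$. Admissibility implies $\int_{\mathcal X}K_y\,(\rho-G_y)=0$. Therefore

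$$\mathbf ET(y)=n\int_{\mathcal X}K_y\,(\theta-\rho)f+n\int_{\mathcal X}K_y\,(\rho-G_y)(f-f(y)),$$

and $|\mathbf ET(y)|\le Cm(r_1+L_fh\Delta)$.

The function $K_y$ is a mixture of indicators of balls contained in $B_x$. Hence $\sup_y|T(y)-\mathbf ET(y)|\le C(Z_0+Z_1)$, where

$$Z_p=\sup_{B}\Big|\sum_l\big\{Y_l^p\mathbf 1_B(X_l)-\mathbf EY_l^p\mathbf 1_B(X_l)\big\}\Big|$$

and $B$ runs over the open and closed balls in $B_x$.

For a VC-subgraph class with envelope $F$, the supremum of the centered sums has second moment at most $Cn\mathbf EF^2$, with $C$ depending only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here $F=|Y|^p\mathbf 1_{B_x}(X)$, so the bound is $Cm$. We apply it to the sum over $l\ne j$, which is independent of $X_j$. The remaining summand has an envelope with bounded conditional second moment. Thus $\mathbf E(Z_p^2\mid X_j)\le Cm$, and the claim follows from $m^{-1/2}\le\delta$. □

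The second lemma is deterministic. It applies the covering argument of Stone (1977) and Devroye and Wagner (1980) to the pairs $(X_i,u_i)$. Because of it we need no lower bound on the individual sample sizes $N_i$.

**Lemma 4.4.** *On $\mathcal D$, for every $j$,*

$$\sum_i\frac{\omega_{ij}}{N_i}\le C,\qquad \sum_iW_{ij}(1+s_{ij})^2\le C,\qquad \sum_{i\in I}\frac1{N_i}\le C\Big(1+\frac{\Delta+\zeta}\delta\Big).$$

*Proof.* Partition $\mathbb R^d\times\mathbb R$ into cells, each the product of a cube of diameter $h/2$ and an interval of length $c_0\delta$. If $c_0$ is small, (4.4) and A3 give $w_{il}\ge c$ whenever $(X_i,u_i)$ and $(X_l,u_l)$ share a cell. The sum of $1/N_i$ over the points of one cell is therefore at most $C$.

Only a bounded number of cubes meet $B(X_j,ah)$, and $\sum_{l\ge0}(1+c_0l)^{-2}$ is finite. This proves the first bound. The second follows from $w_{ij}(1+s_{ij})^2\le C\omega_{ij}$. For the third, the values $u_i$ with $i\in I$ lie in an interval of length $\Delta+2\zeta$, and it suffices to count the occupied cells. □

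The third lemma treats the stochastic error $S_i=\sum_jW_{ij}\varepsilon_j$. Let $\widetilde\theta_i^{\,\circ}$ be the estimate $\widetilde\theta_i$ recomputed with $Y_i$ replaced by $\theta_\circ$.

**Lemma 4.5.** *It holds*

$$\mathbf E\,\mathbf 1_{\mathcal D}\sum_{i\in I}\big\{S_i^2+(\widetilde\theta_i^{\,\circ}-\widetilde\theta_i)^2\big\}\le C\Big(1+\frac{\Delta+\gamma}\delta\Big).$$

*Proof.* Fix a design in $\mathcal D$ and an index $i$. We regard all quantities as functions of $\varepsilon\in\mathbb R^n$ and write $\mathbf E_X$ for the conditional expectation. Put

$$\kappa=\frac1{m\delta}\le m^{-1/2},\qquad v_j=w_{ij}^{1/2},\qquad \Omega_i=\sum_j\omega_{ij}^2.$$

Since $\Omega_i\le Cm$, we have $\kappa^2\Omega_i\le C$.

Every $u_j$ is Lipschitz in each coordinate with constant $C/m$. By (2.1), both $s_{ij}$ and $(M_i\mathcal K(u_i,u_j)/\lambda)^{1/2}$ are Lipschitz in each coordinate with constant $C\kappa$. Hence $\omega_{ij}$ and $\Omega_i$ are moderate, and A3 and (4.4) give

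$$|\partial_lv_j|\le C\kappa\,\omega_{ij},\qquad |\partial_lN_i^{1/2}|\le C\kappa\,\Omega_i^{1/2}\le C.$$

The second bound uses that $N_i^{1/2}$ is the Euclidean norm of $(v_j)$. Since $N_i\ge w_{ii}=1$, it shows that $N_i$ is moderate. Integrating the first bound shows that $\bar v_j=v_j+\kappa\omega_{ij}$ is moderate. Also $\sum_j\bar v_j^2\le2N_i+2\kappa^2\Omega_i\le CN_i$.

Differentiation of $W_{ij}=v_j^2/N_i$ yields

$$|\partial_lW_{ij}|\le D_j:=C\kappa\Big(\frac{\bar v_j\,\omega_{ij}}{N_i}+\frac{\bar v_j^2\,\Omega_i^{1/2}}{N_i^{3/2}}\Big).$$

The $D_j$ are moderate with common constants. The Cauchy-Schwarz inequality gives $\sum_jD_j\le C\kappa(\Omega_i/N_i)^{1/2}$, and $w_{ij}\le1$ gives $\sum_jW_{ij}^2\le1/N_i$. By (2.3),

$$\mathbf E_XS_i^2\le C\,\mathbf E_X\frac{1+\kappa^2\Omega_i}{N_i}. \tag{4.5}$$

Replacing $Y_i$ by $\theta_\circ$ moves one coordinate by at most $C+|\varepsilon_i|$. It therefore changes $W_{ij}$ by at most $C(1+|\varepsilon_i|)^qD_j$ for some constant $q\ge1$, and

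$$|\widetilde\theta_i^{\,\circ}-\widetilde\theta_i|\le C(1+|\varepsilon_i|)^q\Big\{\frac1{N_i}+\sum_j(1+|\varepsilon_j|)D_j\Big\}.$$

Expand the square and apply (2.2) at most three times to each term. This shows that $\mathbf E_X(\widetilde\theta_i^{\,\circ}-\widetilde\theta_i)^2$ also satisfies the bound (4.5).

Now sum over $i\in I$. By Lemma 4.4 and $\omega_{ij}^2\le\omega_{ij}$,

$$\kappa^2\sum_{i\in I}\Omega_i/N_i\le C\kappa^2|J|\le C.$$

The last bound of Lemma 4.4, together with Lemma 4.3, completes the proof. □

We return to the theorem. By Jensen's inequality,

$$(\widetilde\theta_i-\theta_i)^2\le2S_i^2+2\sum_jW_{ij}(\theta_j-\theta_i)^2.$$

Take $b$ from Proposition 4.1. For $i,j\in J$ we have $|G(t_i)-G(t_j)|\le\delta s_{ij}+2\zeta$. Since $\delta\le\gamma$, for $i\in I$ and $w_{ij}>0$ this gives

$$|g(t_i)-g(t_j)|\le b(t_j)\,(1+s_{ij})\,(1+2\zeta/\gamma).$$

Using $\sum_jW_{ij}=1$ and the second bound of Lemma 4.4, we obtain on $\mathcal D$

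$$\sum_{i\in I}\sum_jW_{ij}(\theta_j-\theta_i)^2\le C\sum_{j\in J}\Big\{(\theta_j-\rho(X_j))^2+b^2(t_j)(1+\zeta/\gamma)^2\Big\}.$$

Condition the $j$th term on $X_j$ and apply Lemma 4.3. The expectation of the right-hand side over $\mathcal D$ is at most

$$Cn\Big(h^dr_2^2+h^{d-1}\int b^2\Big)\le Cm\,(r_2^2+\Delta\gamma).$$

By Lemma 4.5, the terms $S_i^2$ contribute to the left-hand side of (4.3) at most

$$\frac Cm+\frac{C(\Delta+\gamma)}{m\delta}\le C\Big(\frac1m+\Delta\delta+\frac{r_1}{\sqrt m}\Big)\le C\Big(\frac1m+\Delta\delta+r_2^2\Big).$$

Here we used $(m\delta)^{-1}\le m^{-1/2}\le\delta$ and $r_1\le Cr_2$. This proves (4.3).

By Lemma 4.5, (4.3) also holds with $\widetilde\theta_i^{\,\circ}$ in place of $\widetilde\theta_i$. Apply this to a sample of size $n+1$. There $\widetilde\theta_{n+1}^{\,\circ}=\widetilde\theta(X_{n+1})$, where the function $\widetilde\theta$ is built from the first $n$ pairs. Exchangeability and $f\ge c$ give the last assertion. □

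**Remark 4.2.** Let the design be uniform and let $\theta$ itself be a monotone ridge function, possibly discontinuous. For a fixed $h$ and any $x$ with $B_x\subset\mathcal X$, the bound (4.3) is of order $n^{-1/2}$. This exponent does not depend on $d$.

### 4.3 Rate of estimation for functions with edges

For $\alpha\in(0,1]$ put

$$A_h(x)=\inf_\rho\big\{r_2^2+\Delta(r_1+h^\alpha)\big\},$$

where $\rho$ runs over the functions admissible at $x$. Let $\mathcal F(\alpha,L)$ be the class of all $\theta:\mathcal X\to\Theta$ with

$$\int_{\mathcal X}A_h(x)\,dx\le Lh^{2\alpha},\qquad 0<h\le1.$$

Constant functions $\rho$ show that this class contains a Hölder ball of order $\alpha$. Since $A_h$ is bounded, any set of volume $O(h^2)$ may be disregarded at the cost of enlarging $L$. This applies to the neighborhoods of corners and junctions of codimension two. The following example describes a large family of discontinuous members.

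**Example 4.1.** (Crossing edges with arbitrary profiles) Let $\theta:\mathcal X\to\Theta$ have the form

$$\theta=\psi_0+\sum_{q=1}^Q\psi_q\;g_q(\Phi_q).$$

The functions $\psi_q$ are Hölder of order $\alpha$ and may vanish or change sign, and $\Phi_q\in C^2(\mathbb R^d)$. Each $g_q:\mathbb R\to[0,1]$ is monotone and constant on either side of a compact interval $T_q$. A sharp edge corresponds to a single point $T_q$. Put $\Gamma_q=\mathcal X\cap\Phi_q^{-1}(T_q)$. We assume that

- $\nabla\Phi_q\ne0$ on $\Gamma_q$;
- $\nabla\Phi_p$ and $\nabla\Phi_q$ are not parallel on $\Gamma_p\cap\Gamma_q$ for $p\neq q$;
- $\nabla\Phi_q$ is not normal to a face of $\mathcal X$ at any point where $\Gamma_q$ meets this face.

Then $\theta\in\mathcal F(\alpha,L)$, where $L$ does not depend on the profiles $g_q$ and depends on the $\psi_q$ only through their Hölder norms.

To check this, it suffices to consider small $h$. For a large constant $C_1$, let $\Delta_q(x)$ be the oscillation of $g_q$ on $[\Phi_q(x)-C_1h,\Phi_q(x)+C_1h]$. By compactness and the implicit function theorem, the set $\{x\in\mathcal X:|\Phi_q(x)-s|\le C_1h\}$ has volume $O(h)$, uniformly in $s\in T_q$. Its intersection with such a set for another index, or with the boundary zone $\mathcal X_h=\{x\in\mathcal X:B_x\not\subset\mathcal X\}$, has volume $O(h^2)$. Integration with respect to the measures $|dg_q|$ gives

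$$\int_{\mathcal X}\Delta_q=O(h),\qquad \int_{\mathcal X}\Delta_p\Delta_q=O(h^2)\quad(p\ne q),\qquad \int_{\mathcal X_h}\Delta_q=O(h^2). \tag{4.6}$$

On $\mathcal X_h$ take $\rho\equiv\theta(x)$, which gives $A_h(x)=O(h^{2\alpha}+\sum_q\Delta_q)$. The same choice serves wherever all $\Delta_q(x)$ vanish.

At any other $x$, choose $q$ with the largest $\Delta_q(x)$. Then $|\nabla\Phi_q(x)|$ is bounded away from zero. Define $\rho$ on $B_x$ by replacing $\Phi_q$ with its linearization $\ell$ at $x$, and all other functions with their values at $x$. Extend the profile by constants and project it onto $\Theta$. This is an admissible function with $\Delta=O(\Delta_q)$, and on $B_x$

$$|\theta-\rho|=O\Big(h^\alpha+\sum_{p\ne q}\Delta_p+|g_q(\ell+C_2h^2)-g_q(\ell-C_2h^2)|\Big).$$

The last term is at most $\Delta_q$, and its average over $B_x$ is $O(h\Delta_q)$. Hence

$$A_h(x)=O\Big(h^{2\alpha}+h^\alpha\Delta_q+\sum_{p\ne q}\Delta_p\Delta_q\Big),$$

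and (4.6) proves the claim.

**Theorem 4.6.** *Let A1 through A3 hold, let $\lambda\ge1$ be fixed and let $h\asymp n^{-1/(2\alpha+d)}$. Then, uniformly over $\theta\in\mathcal F(\alpha,L)$,*

$$\mathbf E\,\frac1n\sum_i(\widetilde\theta_i-\theta_i)^2+\mathbf E\int_{\mathcal X}(\widetilde\theta-\theta)^2=O\big(n^{-2\alpha/(2\alpha+d)}\big).$$

*For the integrated loss this is the minimax rate over $\mathcal F(\alpha,L)$.*

*Proof.* We have $m^{-1/2}\asymp\delta\asymp h^\alpha$ and $L_fh\Delta=O(h^\alpha)$. For large $n$, Theorem 4.2 therefore bounds both local risks by a multiple of $A_h(x)+h^{2\alpha}$. Integrate over $x\in\mathcal X$. Every point of $\mathcal X$ lies in $B(x,h)$ for a set of centers of volume at least $ch^d$, and the upper bound follows.

The integrated minimax risk over a Hölder ball of order $\alpha$ is at least of order $n^{-2\alpha/(2\alpha+d)}$, see Stone (1982). The standard proof, as in Tsybakov (2009, Section 2.6), needs only $\mathcal K(u,v)\le C(u-v)^2$ and a bounded design density. Since $\mathcal F(\alpha,L)$ contains such a ball, the rate is optimal. □

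**Remark 4.3.** For $\alpha=1$ and $d\ge3$, the risk $n^{-2/(d+2)}$ is of smaller order than the typical distance $n^{-1/d}$ between neighboring design points. So an edge which was smeared over the width $h$ is restored at a resolution finer than the spacing of the design. This is impossible on a regular grid, where an edge lying between two grid planes cannot be located.

### 4.4 Data-driven choice of the bandwidth

The smoothness $\alpha$ need not be known. Compute the functions $\widetilde\theta_h$ from the first half of the sample, for all $h=2^{-k}$ allowed by Theorem 4.2. Let $\widehat h$ minimize $\sum_l(Y_l-\widetilde\theta_h(X_l))^2$, where the sum is over the second half.

**Corollary 4.7.** *Let A1 through A3 hold and let $\lambda\ge1$ be fixed. For every $\alpha\in(0,1]$ and $L>0$,*

$$\sup_{\theta\in\mathcal F(\alpha,L)}\mathbf E\int_{\mathcal X}(\widetilde\theta_{\widehat h}-\theta)^2=O\big(n^{-2\alpha/(2\alpha+d)}\big).$$

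*Proof.* We use the standard hold-out argument. Put $\ell_h=\int(\widetilde\theta_h-\theta)^2f$. Given the first half, the variables $(Y_l-\widetilde\theta_h(X_l))^2-\varepsilon_l^2$ are independent, with mean $\ell_h$ and variance at most $C\ell_h$. Their average can thus be written as $\ell_h+\xi_h(\ell_h/n)^{1/2}$ with $\mathbf E\xi_h^2\le C$. It differs from $\ell_h$ by at most $\ell_h/2+\xi_h^2/(2n)$, and $\widehat h$ minimizes it. Therefore

$$\ell_{\widehat h}\le3\min_h\ell_h+\frac2n\sum_h\xi_h^2.$$

The last term has expectation $O(n^{-1}\log n)$, and Theorem 4.6 applies to the first. □

### 4.5 The effect of the "memory" step

The repair moves the estimates near an edge by an amount of order one at a large bandwidth. The memory step is built to reject such moves. We show that no choice of the other parameters compensates for this.

Fix $\theta_-<\theta_+$ in $\Theta$, put $\Delta=\theta_+-\theta_-$, and consider the flat edges

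$$\theta^s(x)=\theta_-+\Delta\,\mathbf 1\{x_1>s\},\qquad s\in[1/4,3/4].$$

By Example 4.1, they all belong to one class $\mathcal F(1,L)$.

**Theorem 4.8.** *Let A1 and A2 hold and let $K_{\rm loc}$ be as in A3. There is a constant $c>0$, depending also on $\theta_\pm$ and $h^*$, such that for $1\le\tau\le cn$ the PS estimate satisfies*

$$\sup_{s\in[1/4,3/4]}\mathbf E_s\,\frac1n\sum_i\big(\widehat\theta_i-\theta^s(X_i)\big)^2\ge c\,n^{-1/d}\,\tau^{-(d-1)/d}.$$

*This holds for every initial bandwidth $h\le h^*$, every number of steps, every $\lambda$ and $\eta_0$, and every nonnegative kernel $K_{\rm st}$ with $K_{\rm st}(0)=1$.*

*Proof.* Fix $i$ and condition on $X_i=x$, where $x_1\in[1/3,2/3]$. Put $H=(C_*\tau/n)^{1/d}$, with a large constant $C_*$ to be chosen below. The restriction on $\tau$ ensures $H\le1$.

By (2.1) and (3.1),

$$|\widehat\theta_i^{(k)}-\widehat\theta_i^{(k-1)}|\le C\big(\tau/\overline N_i^{(k)}\big)^{1/2}.$$

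Let $\mathcal E$ be the event that $\overline N_i^{(k)}\ge cn|h^{(k)}|^d$ at all steps with $h^{(k)}\ge H$. It depends only on the design. By the Chernoff bound and the geometric growth of the bandwidths, its probability is at least $7/8$ when $C_*$ is large. On $\mathcal E$, all steps $k\ge1$ with $h^{(k)}\ge H$ together move the estimate by at most $CC_*^{-1/2}$. This is the stability argument of PS2006, Proposition 5.6. We take $C_*$ so large that this amount is at most $\Delta/4$.

*Case $h<H$.* Let $k$ be the last step with $h^{(k)}<H$. By induction, $\widehat\theta_i^{(k)}$ depends only on the design and on the responses in $B(x,aH/(a-1))$. Put $w=c_1/(nH^{d-1})$. If $c_1$ is small, then $w\le1/12$, and with probability at least $7/8$ no other design point in this ball has its first coordinate within $w$ of $x_1$.

Fix such a design in $\mathcal E$ and let $0<v<w$. Under $s=x_1-v$ and $s=x_1+v$, the responses in the ball have the same distributions, except for $Y_i$. The two probabilities of the event $|\widehat\theta_i^{(k)}-\theta^s(x)|\ge\Delta/2$ therefore add up to at least

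$$1-\|P_{\theta_+}-P_{\theta_-}\|_{\rm TV}>0.$$

On this event the final error is at least $\Delta/4$. Integration over the design and over $v$ gives

$$\int_{1/4}^{3/4}\mathbf E_s\big\{(\widehat\theta_i-\theta^s(x))^2\mid X_i=x\big\}\,ds\ge\frac c{nH^{d-1}}. \tag{4.7}$$

*Case $h\ge H$.* If $|s-x_1|\le\min(h,1)/12$, each side of the edge carries a fixed share of the measure $K_{\rm loc}(|y-x|^2/h^2)f(y)\,dy$. The mean of $\theta^s$ under the normalized measure is then at distance at least $3c_2$ from both $\theta_-$ and $\theta_+$, where $c_2>0$ does not depend on $C_*$.

We have $nh^d\ge C_*$. For large $C_*$, Chebyshev's inequality, applied to the numerator and the denominator of the weighted mean, shows that $\widehat\theta_i^{(0)}$ is within $c_2$ of this mean with probability at least $7/8$. Increase $C_*$ so that on $\mathcal E$ the later steps move the estimate by at most $c_2$. The final error is then at least $c_2$ with probability at least $3/4$. The integral in (4.7) is thus at least $cH$, and (4.7) holds again because $nH^d\ge1$.

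It remains to integrate (4.7) over $x$, to average over $i$ and to insert the value of $H$. □

**Remark 4.4.** The theory of PS2006 takes $\tau\asymp\log n$. For $d=3$, the worst-case risk over flat edges is then at least of order $n^{-1/3}(\log n)^{-2/3}$. The one step estimate attains $n^{-2/5}$ on the whole class $\mathcal F(1,L)$. A polynomial gap occurs for every $d\ge3$.

## 5 Proof of the moment bound

The argument is a leave-two-out covariance computation, of the kind used for stable learning algorithms by Feldman and Vondrák (2018). For Gaussian errors, (2.3) is related to the second order Stein formula, see Bellec and Zhang (2021). Moderate envelopes allow us to treat unbounded errors and random denominators without losing a logarithm.

*Proof of Theorem 2.1.* Superscripts in brackets indicate coordinates which are set to zero. The exponent $q$ may change from line to line.

We have $U\le C(1+|\varepsilon_j|)^qU^{[j]}$, and $U^{[j]}$ is independent of $\varepsilon_j$. The left-hand side of (2.2) is therefore at most $C\,\mathbf EU^{[j]}$. Choose a constant $T$ with $\mathbf P(|\varepsilon_j|\le T)\ge1/2$. On this event $U^{[j]}\le CU$. Independence gives $\mathbf EU^{[j]}\le C\,\mathbf EU$, which proves (2.2). Applying (2.2) twice, we obtain for all $j$ and $l$

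$$\mathbf E(1+|\varepsilon_j|)^q(1+|\varepsilon_l|)^qD_jD_l\le C\,\mathbf ED_jD_l. \tag{5.1}$$

Integration of $|\partial_lW_j|\le D_j$ along coordinate lines yields

$$|W_j-W_j^{[j]}|\le C(1+|\varepsilon_j|)^qD_j,\qquad |W_j^{[j]}-W_j^{[jl]}|\le C(1+|\varepsilon_j|)^q(1+|\varepsilon_l|)^qD_j. \tag{5.2}$$

Write $\sum_jW_j\varepsilon_j=S'+S''$, where

$$S'=\sum_j\varepsilon_j\big(W_j-W_j^{[j]}\big),\qquad S''=\sum_j\varepsilon_jW_j^{[j]}.$$

By (5.1) and (5.2), $\mathbf E|S'|^2\le C\sum_{j,l}\mathbf ED_jD_l$.

The diagonal terms of $\mathbf E|S''|^2$ satisfy

$$\mathbf E\varepsilon_j^2\;\mathbf E|W_j^{[j]}|^2\le C\,\mathbf E(W_j^2+D_j^2).$$

For $j\ne l$, each of the products $W_j^{[jl]}W_l^{[l]}$, $W_j^{[j]}W_l^{[jl]}$ and $W_j^{[jl]}W_l^{[jl]}$ is free of at least one of the variables $\varepsilon_j$ and $\varepsilon_l$. Multiplied by $\varepsilon_j\varepsilon_l$, it has mean zero. Consequently

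$$\mathbf E\,\varepsilon_j\varepsilon_lW_j^{[j]}W_l^{[l]}=\mathbf E\,\varepsilon_j\varepsilon_l\big(W_j^{[j]}-W_j^{[jl]}\big)\big(W_l^{[l]}-W_l^{[jl]}\big)\le C\,\mathbf ED_jD_l,$$

again by (5.1) and (5.2). Summation over $j$ and $l$ proves (2.3). □

## 6 Conclusion and outlook

Adaptive weights can restore an edge after it has been blurred. One step from an oversmoothed start estimates a piecewise Lipschitz function with smooth edges at the exact rate of the edge-free problem, in every dimension and with a fixed critical value. For $d\ge3$ the memory step of the original procedure excludes this rate.

The upper bounds require a random design and a statistical kernel without a hard cut-off. They improve on kernel smoothing where the profile across an edge is monotone, so thin layers are not covered. We have not determined whether further steps without memory preserve the rate, nor whether the procedure without memory reaches it from a small initial bandwidth. A local polynomial version for smoother pieces is also open.
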